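# A Short Proof of the Generalization Bound for Supervised Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When labeled data arrive from a slowly changing sequence of distributions, one wants the trained classifier to be accurate on the last of them. Dong, Zhou, Wang and Zhao (2022) bound its error by combining a generalization theorem for non-stationary time series, an online regret bound and a VC inequality. We give a one-page proof of their bound from the inequalities of Jensen and Hoeffding. The idea is to compare the whole trajectory with an i.i.d. sample from the *first* domain. The textbook i.i.d. argument then goes through with one extra inequality, even when each domain depends on all earlier data. The result is also stronger: the ordinary Rademacher complexity replaces the sequential one, the factor $\sqrt{\log T}$ disappears, and the comparator is arbitrary.

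## 1 Introduction

Training data are often collected over a period in which their distribution moves. Supervised gradual domain adaptation models this by a sequence of domains $P_1,\dots,P_T$, each within Wasserstein distance $\Delta$ of the previous one. The learner sees $n$ labeled examples per training domain and is evaluated on $P_T$. For bounded $\rho$-Lipschitz losses, the main theorem of Dong et al. (2022) bounds the excess error of empirical risk minimization by several statistical terms plus a drift term $3T\rho\Delta$.

The theorem concerns the error conditional on the observed history, and it makes no assumption of independence between domains. Standard concentration and symmetrization therefore do not apply to the training sample. The original proof uses the time-series theory of Kuznetsov and Mohri (2018, 2020) in their place.

In this paper we show that this theory is not needed. The first domain cannot depend on any data, so we use it as a fixed reference. We start from an i.i.d. sample of $P_1$ and replace its points, one at a time, by the training points. The uniform deviation from $P_1$ is Lipschitz in each point, so the expected cost of a replacement is controlled by a Wasserstein distance. Hoeffding's lemma controls the fluctuations of these costs. Symmetrization is applied only to the i.i.d. sample.

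## 2 Related Work

**Learning under drift.** The closest argument is that of Mohri and Muñoz Medina (2012, Section 3), who treat independent drifting samples using McDiarmid's inequality, symmetrization and a discrepancy. Kuznetsov and Mohri (2018, 2020) handle dependent samples through the sequential complexities of Rakhlin, Sridharan and Tewari (2015). Lauer (2023) studies classical complexities for dependent data, but for marginal rather than conditional risks.

**Gradual domain adaptation.** Kumar, Ma and Liang (2020) analyze the unsupervised problem. Wang, Li and Zhao (2022) improve their bound, again within the framework of Kuznetsov and Mohri. Both Wang et al. and Dong et al. control the change of a Lipschitz loss by the Wasserstein distance. We use this observation too, and reprove it in (3) below.

**Replacement arguments.** Our lemma adapts the martingale proof of McDiarmid (1989), read as a replacement argument in the style of Lindeberg. Filling in the unobserved future with independent draws resembles the random playout of Rakhlin, Shamir and Sridharan (2012). Transport distances are an established tool for concentration under dependence (Marton, 1996; Kontorovich and Raginsky, 2016). Haghtalab, Roughgarden and Shetty (2021) compare adaptive data with an i.i.d. reference sample under a bounded-density condition. The symmetrization step is classical; see Bartlett and Mendelson (2002). Our contribution is to observe that these elementary devices, anchored at $P_1$, give the entire theorem.

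## 3 Preliminaries

Examples $z=(x,y)$ lie in a Borel set $\mathcal Z\subseteq\mathbb R^d\times\mathbb R^k$. For $h$ in a hypothesis class $\mathcal H$, put $\ell_h(z)=\ell(h(x),y)$, and let $\mathcal F=\{\ell_h:h\in\mathcal H\}$. We write $Pu=\int u\,dP$.

Data arrive in batches $S_1,\dots,S_T$, where $T\ge2$. Given $S_1,\dots,S_{t-1}$, the batch $S_t$ consists of $n$ independent draws from $P_t$. The law $P_1$ is fixed, and each later $P_t$ may be any measurable function of the preceding batches. Independent domains are the special case in which every $P_t$ is deterministic.

**Definition 3.1 (Wasserstein distance).** For $p\ge1$,
$$W_p(P,Q)=\inf_\gamma\Big(\int\|z-z'\|^p\,d\gamma(z,z')\Big)^{1/p},$$
where $\gamma$ ranges over the couplings of $P$ and $Q$.

**Assumption 3.1.** Almost surely, $W_p(P_t,P_{t+1})\le\Delta$ for $1\le t<T$.

**Assumption 3.2.** Every $f\in\mathcal F$ is $\rho$-Lipschitz and satisfies $|f|\le M$, where $M>0$.

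The learner trains on the first $m$ batches. Dong et al. take $m=T-1$ in their problem definition and $m=T$ in their theorem, and we allow both. List the $N=nm$ training points in time order as $Z_1,\dots,Z_N$, and set
$$\widehat L(h)=\frac1N\sum_{i=1}^N\ell_h(Z_i),\qquad L_T(h)=P_T\ell_h .$$
Thus $L_T(h)$ is the expected loss on a fresh target example given the first $T-1$ batches. This is the conditional risk of Dong et al. We let $h_T$ be any minimizer of $\widehat L$. In particular, a hypothesis that minimizes the empirical loss on every training domain qualifies.

**Definition 3.2 (Rademacher complexities).** Let $V_1,V_2,\dots$ be i.i.d. with law $P_1$, and let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs, independent of the $V_i$. Define
$$\mathfrak R_j(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1j\sum_{i=1}^j\epsilon_if(V_i),\qquad
\mathfrak R^{\rm seq}_j(\mathcal F)=\sup_{\mathbf z}\mathbb E\sup_{f\in\mathcal F}\frac1j\sum_{i=1}^j\epsilon_if\big(z_i(\epsilon_1,\dots,\epsilon_{i-1})\big).$$
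Here $\mathbf z$ ranges over trees, that is, sequences of maps $z_i:\{\pm1\}^{i-1}\to\mathcal Z$.

For two-valued hypotheses, $\mathrm{VCdim}(\mathcal H)$ has its usual meaning. Dong et al. do not define it for other classes, and there we read it as the pseudo-dimension of $\mathcal F$. This convention matters only when $M<1/13$.

The original statement leaves implicit that $h_T$ is fitted to all training batches, and that the drift assumption concerns conditional laws, which is how its proof uses that assumption. Appendix C shows that the bound fails if $h_T$ is fitted to the last batch alone, or if only the marginal laws are constrained.

## 4 Theoretical Results

We prove inequality (1) below. It implies (2), which is the main theorem of Dong et al. (2022) with their $O(1/\sqrt{nT})$ term written as $K/\sqrt{nT}$.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, all $h,h'\in\mathcal H$ satisfy*
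$$L_T(h)-L_T(h')\le\widehat L(h)-\widehat L(h')+4\mathfrak R_N(\mathcal F)+M\sqrt{\frac{8\log(1/\delta)}N}+3(T-1)\rho\Delta.\tag{1}$$
*On the same event, every $h_0\in\mathcal H$ satisfies*
$$\begin{aligned}L_T(h_T)\le L_T(h_0)&+\frac3T+\frac{3M}T\sqrt{8\log\frac1\delta}+\frac1T\sqrt{\frac{\mathrm{VCdim}(\mathcal H)+\log(2/\delta)}{2n}}+\frac K{\sqrt{nT}}\\&+18M\sqrt{4\pi\log T}\;\mathfrak R^{\rm seq}_{T-1}(\mathcal F)+3T\rho\Delta.\end{aligned}\tag{2}$$
*Here $K=4M\sqrt{\log(1/\delta)}$ if $M\ge1/13$. For smaller $M$, one adds $CM\sqrt{\mathrm{VCdim}(\mathcal H)}$ to $K$, where $C$ is a universal constant.*

**Remark 4.1.** Dong et al. take $h_0$ to minimize the average loss over all $T$ domains. Since (2) holds for all $h_0$ at once, it covers that data-dependent choice, as well as the best classifier for the target. The first three error terms in (2) are never used.

**Remark 4.2.** The original theorem does not specify $K$. In its proof, $K$ comes from a regret bound over $\mathcal H$, and so depends on the class. Appendix C shows that $K$ must depend on $\delta$, and that for small $M$ it must depend on the class. The case of small $M$ arises only because the complexity term in (2) is quadratic in the scale of the loss.

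**Comparison with the original proof.** Dong et al. decompose a discrepancy, invoke two corollaries of Kuznetsov and Mohri, introduce an optimal online learner, and compare it with $h_T$ through a VC inequality. Those corollaries rest in turn on decoupled tangent sequences, symmetrization on trees, sequential covering numbers and a Sudakov-type minoration. The proof of (1) uses none of these.

**Comparison with the independent case.** For independent data, the argument of Mohri and Muñoz Medina (2012) is already short, and it gives a smaller constant in the drift term. However, it applies McDiarmid's inequality and symmetrization to the training sample itself, so it does not cover history-dependent domains. We cover those domains with the same basic tools, with no discrepancy and no union bound. When $\Delta=0$, our proof of (1) is exactly the standard i.i.d. proof.

*Proof sketch.* Drift enters through a single inequality. Let $u$ be bounded and $\kappa$-Lipschitz, and let $\gamma$ be a coupling of $P_s$ and $P_{s+1}$. Jensen's inequality gives
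$$|P_su-P_{s+1}u|\le\kappa\int\|z-z'\|\,d\gamma\le\kappa\Big(\int\|z-z'\|^p\,d\gamma\Big)^{1/p}.$$
Take the infimum over $\gamma$ and sum over $s<t$. Almost surely, simultaneously for all such $u$ and all $t\le T$,
$$|P_tu-P_1u|\le\kappa(t-1)\Delta.\tag{3}$$
Inserting (3) into the proof of McDiarmid's inequality gives the following lemma.

**Lemma 4.1.** *Let $c>0$ and $\Phi:\mathcal Z^N\to\mathbb R$. Suppose that changing any one argument from $z$ to $z'$ changes $\Phi$ by at most $\min\{c,\kappa\|z-z'\|\}$. Under Assumption 3.1, with probability at least $1-\delta$,*
$$\Phi(Z_1,\dots,Z_N)\le\mathbb E\,\Phi(V_1,\dots,V_N)+\frac{\kappa N(m-1)\Delta}2+c\sqrt{\frac{N\log(1/\delta)}2}.$$

We apply the lemma to the largest deviation between the $P_1$-mean and the sample mean of a loss difference $\ell_h-\ell_{h'}$. Symmetrization bounds the i.i.d. expectation by $4\mathfrak R_N(\mathcal F)$. A second use of (3), to pass from $P_1$ to $P_T$, gives (1). Appendices A and B contain the complete proofs. $\square$

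## 5 Insights for Practice

**Online learnability is not required.** Consider thresholds $h_\theta(x)=\mathbf 1\{x\ge\theta\}$ on the integers, with labels in $\{0,1\}$ and loss $|h(x)-y|$, so that $M=\rho=1$. On a binary-search tree with all labels $0$, every sign path has a threshold whose loss is $1$ exactly at the positive signs. Hence $\mathfrak R_j^{\rm seq}(\mathcal F)\ge1/2$ for all $j$, and (2) is vacuous. The VC dimension is $1$, however. By (1) and estimate (4) of Appendix B, the excess risk is at most $O\big(\sqrt{(1+\log(1/\delta))/(nT)}\big)+3T\Delta$.

**Exact minimization is not required.** Inequality (1) applies to the output of any training procedure. If that output is within $\eta$ of the minimum of $\widehat L$, the guarantee worsens by only $\eta$.

## 6 Conclusion

We derived the generalization bound for supervised gradual domain adaptation from the i.i.d. argument and one transport inequality. The Wasserstein assumption that limits the shift of the target also limits the effect of dependence in the sample, so no separate theory of dependent data is needed.

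## A Proof of Lemma 4.1

We use the lemma of Hoeffding (1963): if $D$ takes values in an interval of length $c$, then $\mathbb Ee^{\lambda D}\le\exp(\lambda\mathbb ED+\lambda^2c^2/8)$ for all $\lambda>0$.

*Proof.* For $0\le i\le N$, define
$$\varphi_i(z_1,\dots,z_i)=\mathbb E\,\Phi(z_1,\dots,z_i,V_{i+1},\dots,V_N).$$
The increments $D_i=\varphi_i(Z_1,\dots,Z_i)-\varphi_{i-1}(Z_1,\dots,Z_{i-1})$ sum to $\Phi(Z_1,\dots,Z_N)-\mathbb E\,\Phi(V_1,\dots,V_N)$.

Condition on $Z_1,\dots,Z_{i-1}$. Then $Z_i$ has law $P_{t(i)}$, where $t(i)=\lceil i/n\rceil$. The function $u(z)=\varphi_i(Z_1,\dots,Z_{i-1},z)$ is $\kappa$-Lipschitz and varies by at most $c$, since averaging preserves both properties. By Fubini's theorem, $D_i=u(Z_i)-P_1u$. So by (3), the conditional mean of $D_i$ is at most $b_i:=\kappa(t(i)-1)\Delta$. Hoeffding's lemma gives
$$\mathbb E\big[e^{\lambda(D_i-b_i)}\mid Z_1,\dots,Z_{i-1}\big]\le e^{\lambda^2c^2/8}.$$
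Iterating over $i$ and applying Markov's inequality with $\lambda=4s/(Nc^2)$, we get, for $s>0$,
$$\Pr\Big[\sum_{i=1}^N(D_i-b_i)>s\Big]\le e^{-\lambda s+N\lambda^2c^2/8}=e^{-2s^2/(Nc^2)}.$$
Take $s=c\sqrt{N\log(1/\delta)/2}$, and note that $\sum_ib_i=\kappa\Delta n\sum_{t=1}^m(t-1)=\kappa N(m-1)\Delta/2$. $\square$

## B Proof of Theorem 4.1

*Proof of (1).* Let $\mathcal G=\{f-f':f,f'\in\mathcal F\}$ and
$$\Phi(z_1,\dots,z_N)=\sup_{g\in\mathcal G}\Big(P_1g-\frac1N\sum_{i=1}^Ng(z_i)\Big).$$
Each $g\in\mathcal G$ is $2\rho$-Lipschitz with $|g|\le2M$. Hence $\Phi$ satisfies the hypothesis of Lemma 4.1 with $\kappa=2\rho/N$ and $c=4M/N$. In particular it is continuous, and therefore measurable.

Let $(V_i')$ be an independent copy of $(V_i)$. Then
$$\begin{aligned}\mathbb E\,\Phi(V_1,\dots,V_N)&=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\big(P_1f-f(V_i)\big)+\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\big(f(V'_i)-P_1f\big)\\&\le2\,\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\big(f(V_i')-f(V_i)\big)\\&=2\,\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\epsilon_i\big(f(V_i')-f(V_i)\big)\le4\mathfrak R_N(\mathcal F).\end{aligned}$$
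The second line is Jensen's inequality. The equality in the third holds because swapping $V_i$ with $V_i'$ preserves the joint law.

By Lemma 4.1, with probability at least $1-\delta$, every $g\in\mathcal G$ therefore satisfies
$$P_1g\le\frac1N\sum_ig(Z_i)+4\mathfrak R_N(\mathcal F)+(m-1)\rho\Delta+M\sqrt{\frac{8\log(1/\delta)}N}.$$
By (3), $P_Tg\le P_1g+2(T-1)\rho\Delta$. Taking $g=\ell_h-\ell_{h'}$ and using $m\le T$ proves (1). $\square$

*Proof of (2).* Put $h=h_T$ and $h'=h_0$ in (1), so that $\widehat L(h)-\widehat L(h')\le0$. Since $N\ge nT/2$, the confidence term is at most $4M\sqrt{\log(1/\delta)/(nT)}$. It remains to absorb $4\mathfrak R_N(\mathcal F)$ into the terms of (2).

Suppose $M\ge1/13$. Then $18M\sqrt{4\pi\log T}\ge\frac{18}{13}\sqrt{4\pi\log2}>4$, so it suffices to note that
$$\mathfrak R_N(\mathcal F)\le\mathfrak R_{T-1}(\mathcal F)\le\mathfrak R_{T-1}^{\rm seq}(\mathcal F).$$
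For the first inequality, write the average of $N\ge T-1$ terms as the mean of the averages over all subsets of size $T-1$, and move the supremum inside that mean. For the second, condition on $V_1,\dots,V_{T-1}$ and regard them as a tree of constant maps.

Suppose $M<1/13$. We may assume that $v=\mathrm{VCdim}(\mathcal H)$ is finite, as otherwise (2) is trivial. The pseudo-dimension of $\mathcal F$ is at most $v$. Indeed, for two-valued $\mathcal H$, the pattern $(\mathbf 1\{\ell_h(x_i,y_i)>r_i\})_{i\le j}$ is determined by $(h(x_i))_{i\le j}$, so $2^j$ such patterns force $x_1,\dots,x_j$ to be shattered. We now use the classical i.i.d. estimate that a class bounded by $M$, of pseudo-dimension at most $v$, satisfies
$$\mathfrak R_N(\mathcal F)\le C_0M\sqrt{v/N}\tag{4}$$
for a universal constant $C_0$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 with Corollary 2.2.8). Hence $4\mathfrak R_N(\mathcal F)\le6C_0M\sqrt{v/(nT)}$, which gives (2) with $C=6C_0$. $\square$

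## C Examples on the Reading of the Statement

These examples explain our conventions and are not used in the proof. In all of them, $m=T-1$, $\Delta=T^{-2}$, and $h_0$ minimizes the empirical loss over all $T$ batches, as in Dong et al.

In the first three, $n=1$, labels lie in $\{0,1\}$, $\mathcal H$ consists of the two constants, and the loss is $|h-y|$. Thus $M=\rho=1$. The two loss functions are $\frac12\pm(y-\frac12)$, so the Cauchy–Schwarz inequality gives $\mathfrak R_j^{\rm seq}(\mathcal F)\le1/(2\sqrt j)$. Consequently, all error terms of (2) tend to $0$ as $T\to\infty$, provided that $K$ is fixed and $\log(1/\delta)=O(T)$.

**Fitting only the last batch is insufficient.** Let the labels be i.i.d. with $\Pr[Y=1]=3/4$. The minimizer on the last batch is $0$ with probability $1/4$, while $h_0=1$ with probability tending to $1$. When both occur, the excess risk is $1/2$. This violates (2) for $\delta=1/5$ and large $T$.

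**Constraining only the marginals is insufficient.** Let $T$ be odd and let the labels be $B,1-B,B,\dots,B$ for a fair bit $B$. All marginals coincide. The training labels are tied, so $h_T=0$ is a minimizer, while $h_0=B$. The conditional excess risk is $1$ with probability $1/2$.

**The constant $K$ must depend on $\delta$.** Take the i.i.d. labels of the first example, with $T$ odd and $\delta=5^{-T}$. The sequence $1,0,1,\dots,1$ has probability at least $4^{-T}>\delta$. On it, $h_T=0$ is a minimizer and $h_0=1$, so the excess risk is $1/2$.

**For small $M$, the constant $K$ must depend on the class.** Let the inputs be i.i.d. uniform on $\{1,\dots,2nT\}$, with all labels $0$. Let $\mathcal H$ contain all $\{0,1\}$-valued functions on this set, and use the loss $M|h(x)-y|$ with $M=\rho=T^{-1/4}$. We may take $h_0=0$ and let $h_T$ be the indicator of the unseen inputs. The excess risk is then at least $T^{-1/4}/2$.

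On the other hand, $\mathrm{VCdim}(\mathcal H)=2nT$ and $\mathfrak R^{\rm seq}_{T-1}(\mathcal F)\le M$. For fixed $\delta$, the error terms of (2) other than $K/\sqrt{nT}$ therefore total $O(\sqrt{(\log T)/T})$, uniformly in $n$. Fixing a large $T$ and letting $n\to\infty$ rules out any $K$ that depends only on $M$, $\rho$ and $\delta$.
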